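# Missing at Random Is the Only Ignorable Identifying Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** An identifying restriction assigns a full-data distribution to each observed-data distribution. Under missingness at random (MAR), a good model for the study variables suffices for inference, however irregular the missingness mechanism is. We prove a converse for categorical variables with arbitrary response patterns. If a continuous restriction is correct when data are missing completely at random, and some estimator can dispense with assumptions on the mechanism, then the restriction identifies the same distribution of the study variables as MAR. Under every other smooth restriction, the minimax rate is $n^{-1/2}+n^{-4\alpha/(4\alpha+D)}$ when the mechanism has smoothness $\alpha$ in $D$ covariates, even if the covariates are known to be independent of the study variables. For continuous longitudinal data and any sequence of donor sets, we also determine exactly when efficient inference is uniformly possible.

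## 1 Introduction

The joint distribution of study variables and response indicators has two components, the distribution of the variables and the missingness mechanism. Usually only the first is of interest. Rubin (1976) showed that under MAR a likelihood analysis can leave the second unspecified.

Pattern-mixture models (Little, 1993) seem to offer the same convenience beyond MAR, since they never write the mechanism down. Chen and Sadinle (2019) treat an identifying restriction as a map from observed-data distributions to full-data distributions, and seek inferences that rest on that map and the data alone. They introduce donor-based restrictions, obtain bootstrap intervals for a smoothed version of the target, and leave generic restrictions open. Many other restrictions are available (Sadinle and Reiter, 2017; Chen, 2022; Simas et al., 2026). We ask which restrictions really allow inference without assumptions on the mechanism, and what the others require.

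Existing converses to Rubin's theorem concern particular procedures. Lu and Copas (2004) show that, in complete families, MAR is necessary for the mechanism to factor out of the likelihood. Morikawa et al. (2026), building on work of Kano, give a weaker condition, completion-invariant missingness, that is necessary and sufficient for MAR imputation to preserve the distribution of the variables. Neither result excludes a different restriction with its own mechanism-free estimator.

Smoothness requirements are well understood for a single outcome that is MAR (Robins et al., 2008, 2009; Liu et al., 2017). Efficient estimation is possible when the smoothness indices of the mechanism and the regression add up to more than half the dimension, and root-$n$ estimation is impossible when they add up to less. Other restrictions turn out to face two further obstacles.

*Main Contributions.*

1. Among all continuous restrictions that are correct under missingness completely at random (MCAR), only those that agree with MAR allow consistent estimation uniformly over mechanisms (Theorem 1).
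2. Every other smooth restriction has the same minimax rate, which we determine (Theorem 2).
3. For monotone missingness with arbitrary donor sets, we give a necessary and sufficient condition for uniformly efficient inference on the unsmoothed target, and an estimator that attains it (Theorem 3). The condition depends on two integers read from the donor sets.

*Outline.* Section 2 describes the models and Section 3 the estimator. The results are in Section 4, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 Pattern-Mixture Models

### 2.1 Setup

Let $Y=(Y_1,\dots,Y_d)$ be categorical, with at least two levels per variable and finite sample space $\mathcal Y$. The response pattern $R$ takes values in a set $\mathcal R\subseteq\{0,1\}^d$ that contains the complete pattern $1_d$ and at least one other. Write $y_r$ and $y_{\bar r}$ for the observed and missing parts of $y$. Let $\mathcal P$ be the set of strictly positive distributions $p(y)$, and $\mathcal G$ the set of strictly positive observed-data distributions $g(y_r,r)$.

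**Definition 1.** An *identifying restriction* $A$ maps each $g\in\mathcal G$ to a strictly positive distribution $f_A(y,r)$ with $\sum_{y_{\bar r}}f_A(y,r)=g(y_r,r)$. Its $Y$-marginal is $p_A(g)$, and its *level sets* are $\Gamma_p=\{g:p_A(g)=p\}$.

MAR is such a restriction (Gill et al., 1997). Its marginal $p_{\rm mar}(g)$ maximizes $\sum_{r,y_r}g(y_r,r)\log p(y_r)$ over $\mathcal P$. The complete-case term gives this criterion a negative definite Hessian and sends it to $-\infty$ at the boundary. Hence $p_{\rm mar}$ is smooth, and $p_{\rm mar}(g)$ is the only solution in $\mathcal P$ of

$$p(y)=\sum_{r\in\mathcal R}g(y_r,r)\,p(y_{\bar r}\mid y_r)\quad\text{for all }y.\tag{1}$$

### 2.2 Restrictions given covariates

Let $Z\in[0,1]^D$, $D\ge1$, be always observed. Given $Z=z$, suppose that $(Y,R)$ has distribution $A(g_z)$ for some $g_z\in\mathcal G$. Write $p(z,y)$ for the density of $(Z,Y)$ and $\pi(r\mid z,y)$ for the mechanism. From $n$ independent copies of $(Z,Y_R,R)$ we estimate the marginal distribution $\theta$ of $Y$.

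Let $\|\cdot\|_\lambda$ be the norm of the Hölder–Zygmund space $C^\lambda$, which is the usual Hölder space for noninteger $\lambda$. We use two classes, both requiring $p\ge1/L$ and $\pi\ge1/L$.

- In $\mathcal F_0(L)$, $Z$ is uniform and independent of $Y$. The mechanism need only be measurable.
- In $\mathcal F^\alpha(L)$, all the functions $p(\cdot,y)$ and $\pi(r\mid\cdot,y)$ have $C^\alpha$ norm at most $L$.

The class $\mathcal F_0$ is very favorable to the analyst. The model for the study variables is parametric, and $Z$ affects nothing but nonresponse.

### 2.3 Donor-based restrictions under monotone missingness

In our second setting, $X\in[0,1]^d$ is continuous and $d\ge2$. We observe $(X_{\le T},T)$, where the dropout time $T$ lies in $\{t_0,\dots,d\}$ and $0\le t_0<d$. Each visit $s>t_0$ has a nonempty donor set $A_s\subseteq\{s,\dots,d\}$. Following Chen and Sadinle (2019), assume

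$$f(x_s\mid x_{<s},T=t)=g(x_s\mid x_{<s},T\in A_s)=:k_s(x_{\le s}),\qquad t_0\le t<s.\tag{2}$$

Let $p$ be the density of $X$ and $\pi_t(x)=P(T=t\mid X=x)$. The class $\mathcal F_A(\alpha,\beta,L)$, for $\alpha,\beta>0$, consists of the laws satisfying (2) with

$$\|\pi_t\|_\alpha\le L,\qquad \|p\|_\beta\le L,\qquad \pi_t\ge1/L,\qquad p\ge 1/L.$$

**Definition 2 (Critical dimensions).** Let $s^*$ be the last visit with $A_s\ne\{s,\dots,d\}$, and put $D_\pi=s^*-1$.

A visit $s<d$ is a *link* if $A_s\setminus\{s\}=A_{s+1}$. It is a *break* if $A_s\setminus\{s\}$ is neither $A_{s+1}$ nor empty. Let $b$ be the last break, and let $a\in(t_0,b]$ be the smallest visit such that every $s$ with $a\le s<b$ is a link. Put $D_p=a-1$.

If $s^*$ or $b$ does not exist, the corresponding dimension is zero. With division by zero giving $\infty$, define

$$\gamma_A=\min\Big\{\frac{\alpha+\beta}{d-1},\ \frac{2\alpha}{D_\pi},\ \frac{2\beta}{D_p}\Big\}.$$

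## 3 Nonparametric Estimation

We describe the estimator of $\theta=E\phi(X)$ in the setting of Section 2.3. Put

$$g_s=g(x_{<s},T\in A_s),\qquad f_s=f(x_{<s},T<s),\qquad w_s=f_s/g_s.$$

Let $K_sv=\int v\,k_s\,dx_s$, and define $m_{d+1}=\phi$ and $m_s=K_sm_{s+1}$. The uncentered efficient influence function is

$$\psi=m_{T+1}(X_{\le T})+\sum_{s>t_0}I(T\in A_s)\,w_s(X_{<s})\{m_{s+1}(X_{\le s})-m_s(X_{<s})\}.\tag{3}$$

Let $N=ne^{-\sqrt{\log n}}$, and let $P_j$ be the wavelet projection at resolution $2^{-j}$ (Appendix A). At visit $s$ we use a projection $\Pi_s$ acting on functions of $q=s-1$ variables. It is the identity if $q=0$, and otherwise $P_j$ with $2^{jq}\asymp N$, apart from one exception.

The exception occurs when $\alpha>\beta$ and $2\le a<s\le b$. Let $Q_i$ be $P_i-P_{i-1}$ acting on the first $D_p$ coordinates, and let $Q'_j$ be $P_j-P_{j-1}$ acting on the others, with $P_{-1}=0$. Then

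$$\Pi_s=\sum_{iD_p+j(q-D_p)\le\log_2N}Q_iQ'_j.\tag{4}$$

**Algorithm 1.** Fix a large integer $J=J(d,\alpha,\beta)$ and split the sample into $J(d-t_0)+2$ equal folds.

1. On the first fold, compute wavelet estimates of the observed-data densities at the level $j_0$ with $2^{j_0}\asymp(n/\log n)^{1/\{2(\alpha\wedge\beta)+d\}}$. This gives $\hat g_s$. Substitute the estimates into $w_s=g_s^{-1}\sum_{t<s}g(x_{\le t},t)\prod_{t<u<s}k_u$ and apply $P_{j_0}$ to obtain $\hat w_s$.
2. Set $S_s(x,x')=\Pi_s(x,x')/\hat g_s(x')$ if $\alpha\le\beta$, and $S_s(x,x')=\Pi_s(x,x')/\hat g_s(x)$ if $\alpha>\beta$.
3. Set $\hat m_{d+1}=\phi$. For $s=d,\dots,t_0+1$, start from $F_0=0$ and compute
$$F_j(x)=F_{j-1}(x)+\mathbb P_{s,j}\big[S_s(x,X_{<s})\,I(T\in A_s)\{\hat m_{s+1}(X_{\le s})-F_{j-1}(X_{<s})\}\big]$$
for $j=1,\dots,J$, where $\mathbb P_{s,j}$ averages over a fresh fold. Set $\hat m_s=F_J$.
4. Evaluate (3) on the last fold, using $\hat w_s$ and $\hat m_s$. Rotate the folds cyclically and repeat. Let $\hat\theta$ and $\hat\sigma^2$ be the mean and variance of the resulting $n$ values.

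Step 3 is a recursive form of the higher-order bias corrections of Robins et al. (2008). The use of separate folds for separate nuisance estimates follows Newey and Robins (2018).

## 4 Theory

### 4.1 Generic restrictions

**Assumptions.**

- **(A1)** $A$ is continuous on $\mathcal G$.
- **(A2)** $A$ is correct under MCAR: if $g(y_r,r)=\rho_r\,p(y_r)$ for all $r$, then $p_A(g)=p$.
- **(A3)** $A$ is infinitely differentiable on $\mathcal G$.

Nothing is assumed at the boundary of $\mathcal G$. All three conditions hold for monotone and nonmonotone donor-based restrictions, for the pattern graphs of Chen (2022), and for the itemwise conditionally independent nonresponse model of Sadinle and Reiter (2017). Each of these has an explicit smooth identification formula and is satisfied by every MCAR law.

**Theorem 1 (Uniqueness of ignorability).** *Assume (A1–2). The following are equivalent.*

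*(a) $p_A=p_{\rm mar}$ on $\mathcal G$.*

*(b) Every level set $\Gamma_p$ is convex.*

*(c) For every $L$, some estimator of $\theta$ is uniformly consistent over $\mathcal F_0(L)$.*

*(d) For every $L$, some estimator of $\theta$ has risk $O(n^{-1/2})$ uniformly over $\mathcal F_0(L)$.*

Condition (b) says that if two strata yield the same distribution of $Y$, then so does their union. Thus every restriction that differs from MAR has its own Simpson's paradox. An irregular mechanism can interleave the two strata so finely that the sample appears to come from the union. This last step is a mixture argument in the style of Robins and Ritov (1997).

The main work is to prove that (b) implies (a). A topological argument shows that, on a dense collection of level sets, imputation is linear in the distribution of the incomplete records. Linearity forces each record to be imputed from a kernel that depends only on $p$, and (A2) identifies that kernel.

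**Theorem 2 (The cost of every other restriction).** *Assume (A1–3) and $p_A\ne p_{\rm mar}$. Fix $\alpha>0$ and a sufficiently large $L$. For every class $\mathcal F$ with $\mathcal F_0(L)\cap\mathcal F^\alpha(L)\subseteq\mathcal F\subseteq\mathcal F^\alpha(L)$,*

$$\inf_{\tilde\theta}\sup_{F\in\mathcal F}E_F\|\tilde\theta-\theta\|\asymp n^{-1/2}+n^{-4\alpha/(4\alpha+D)}.$$

This is the classical rate for nonlinear integral functionals (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996). The new point is that no such restriction escapes it. Root-$n$ estimation requires $\alpha\ge D/4$, and even knowing that $Y$ is independent of $Z$ does not relax this. Under MAR, the same knowledge removes the need for any smoothness.

**Example 1 (Nonmonotone restrictions).** Suppose $\mathcal R$ contains the pattern missing only $Y_1$ and the pattern missing only $Y_2$. All three families listed after (A3) impute these two patterns from the complete cases.

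Take $g(\cdot,1_d)$ constant. Let the observed distributions of the two patterns be nonconstant functions of $y_2$ alone and $y_1$ alone, and send the mass of the other patterns to zero. Then $p_A(g)$ tends to $p=c_1(y_1)+c_2(y_2)$ with $c_1,c_2$ nonconstant. If (1) held, $1/p$ would also be additive in $(y_1,y_2)$, which contradicts the strict convexity of $1/x$. Theorem 2 therefore applies to every member of these families.

**Remark 1.** Assumption (A2) cannot be dropped, since imputing from a fixed distribution makes $p_A$ linear. Also, (a) concerns only the marginal of $Y$, which is the only target. Dividing (1) by $p(y)$ shows that (a) holds exactly when every $A(g)$ is completion-invariant in the sense of Morikawa et al. (2026).

### 4.2 Donor-based restrictions

**Theorem 3 (Exact region for efficient inference).** *Consider $\mathcal F_A=\mathcal F_A(\alpha,\beta,L)$ with $L$ sufficiently large.*

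*(a) Suppose $\gamma_A>1/2$. For every nonconstant $\phi\in C^\infty([0,1]^d)$, Algorithm 1 satisfies*

$$\hat\theta=\frac1n\sum_{i=1}^n\psi_i+o_P(n^{-1/2}),\qquad \sqrt n(\hat\theta-\theta)/\hat\sigma\ \xrightarrow{d}\ N(0,1),$$

*uniformly over $\mathcal F_A$.*

*(b) Suppose $\gamma_A\le1/2$ and $\theta=EX_d$. There is no estimator $\tilde\theta$ and bounded family $\sigma_F>0$ such that $\sqrt n(\tilde\theta-\theta)/\sigma_F\xrightarrow{d}N(0,1)$ uniformly over $\mathcal F_A$. If $\gamma_A<1/2$, the minimax risk is at least of order $n^{-2\gamma_A/(1+2\gamma_A)}$.*

**Example 2.** Let $d\ge t_0+2$. Every restriction requires $\alpha+\beta>(d-1)/2$. The additional requirements for the four restrictions in Chen and Sadinle (2019) are as follows.

| Restriction | $A_s$ | Additional requirement |
|---|---|---|
| Available-case (MAR) | $\{s,\dots,d\}$ | none |
| Complete-case | $\{d\}$ | $\alpha>(d-2)/4$ |
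| Neighboring-case | $\{s\}$ | $\alpha>(d-2)/4$ |
| $k$-nearest-case, $1\le k\le d-t_0-2$ | $\{s,\dots,(s+k)\wedge d\}$ | $\alpha\wedge\beta>(d-k-2)/4$ |

The $k$-nearest-case donor sets lie between the neighboring-case and available-case sets. Yet they impose a condition on $\beta$ alone, which neither extreme needs. Without breaks, the weights $w_s$ are functions of the mechanism (Lemma 4). A break makes them depend on $p$ as well.

## 5 Discussion

Saturated restrictions all fit the observed data equally well, but they do not demand equally much of a sample. A sensitivity analysis that moves away from MAR therefore changes the regularity conditions needed for inference, as well as the target.

Several questions remain. Theorems 1 and 2 treat categorical incomplete variables. Theorem 3 treats continuous variables, with donor sets that do not vary with the recipient's dropout time. It locates the boundary of efficient inference, but gives only a lower bound on the rate beyond that boundary. Our estimators also use knowledge of the smoothness indices.

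## References

Aubin, J.-P., & Cellina, A. (1984). *Differential Inclusions*. Springer.

Birgé, L., & Massart, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.*, 23, 11–29.

Chen, Y.-C. (2022). Pattern graphs: a graphical approach to nonmonotone missing data. *Ann. Statist.*, 50, 129–146.

Chen, Y.-C., & Sadinle, M. (2019). Nonparametric pattern-mixture models for inference with missing data. arXiv:1904.11085.

Gill, R. D., van der Laan, M. J., & Robins, J. M. (1997). Coarsening at random: characterizations, conjectures, counter-examples. In *Proceedings of the First Seattle Symposium in Biostatistics*, 255–294. Springer.

Giné, E., & Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge University Press.

Kerkyacharian, G., & Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 24, 485–507.

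Little, R. J. A. (1993). Pattern-mixture models for multivariate incomplete data. *J. Amer. Statist. Assoc.*, 88, 125–134.

Liu, L., Mukherjee, R., Newey, W. K., & Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Lu, G., & Copas, J. B. (2004). Missing at random, likelihood ignorability and model completeness. *Ann. Statist.*, 32, 754–765.

Morikawa, K., Kano, Y., & Sugasawa, S. (2026). On ignorability beyond missing at random: completion-invariant missingness for nonmonotone missing data. arXiv:2611.16278.

Newey, W. K., & Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J. M., Li, L., Tchetgen Tchetgen, E., & van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2, 335–421.

Robins, J. M., & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, 16, 285–319.

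Robins, J. M., Tchetgen Tchetgen, E., Li, L., & van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.*, 3, 1305–1321.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, 63, 581–592.

Sadinle, M., & Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika*, 104, 207–220.

Simas, A. B., Wallin, J., & Xiong, Z. (2026). A formulation of missing data models in two distribution spaces. arXiv:2612.38420.

## Appendix A: Wavelet Projections

We use tensor products of boundary-corrected Daubechies wavelets on $[0,1]^q$, with regularity above all smoothness indices in use. Levels are counted from the coarsest one, and $P_j$ is the orthogonal projection onto the approximation space $V_j$. The following facts are standard; see Giné and Nickl (2016, Chapters 4–5) for the wavelet theory.

- **(W1)** $|P_j(x,x')|\le C2^{jq}I(|x-x'|\le C2^{-j})$.
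- **(W2)** $\|v\|_\lambda\asymp\|v\|_\infty+\sup_j2^{j\lambda}\|v-P_jv\|_\infty$.
- **(W3)** $\|uv\|_\lambda\lesssim\|u\|_\infty\|v\|_\lambda+\|u\|_\lambda\|v\|_\infty$. Smooth composition and integration over coordinates preserve bounded subsets of $C^\lambda$.
- **(W4)** If $u\in V_j$, $\|v\|_\lambda\lesssim1$ and $\|u-v\|_\infty\lesssim2^{-j\lambda}$, then $\|u\|_\lambda\lesssim1$. This follows from (W1–2).
- **(W5)** If $2^{j(2\lambda+q)}\lesssim n/\log n$, the level-$j$ projection estimate of a subdensity in a $C^\lambda$ ball has uniform error $O(2^{-j\lambda})$ with probability $1-O(n^{-2})$.

## Appendix B: Proofs

### B.1 Geometry of the level sets

Write $g=(c,u)$, where $c=g(\cdot,1_d)$ and $u$ collects the entries of the incomplete patterns. In this subsection $|\cdot|$ is the sum of the entries. By Definition 1, the imputed mass $m=p_A(g)-c$ satisfies

$$|m|=|u|,\qquad 0\le m(y)\le\sum_{r\ne1_d}u(y_r,r).\tag{5}$$

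For fixed $p$, we use $(u,m)$ as affine coordinates for the point $g=(p-m,u)$. The *MCAR points* are those with $u(y_r,r)=\rho_rp(y_r)$ and $m=|u|\,p$. They lie in $\Gamma_p$ by (A2). Put

$$U_p=\{u>0:|u|<\min_yp(y)\},\qquad (M_pu)(y)=\sum_{r\ne1_d}u(y_r,r)\,p(y_{\bar r}\mid y_r).$$

In these coordinates, (1) reads $m=M_pu$.

**Lemma 1.** *Let $M$ be an affine map such that $(p-Mu,u)\in\Gamma_p$ for all small $u>0$. If its graph contains the MCAR points with small $u$, then $M=M_p$.*

**Proof.** Letting $u\to0$ in (5) shows that $M$ is linear. By scaling and continuity, (5) holds with $m=Mu$ for all $u\ge0$. Hence $M$ maps the unit mass at $(y_r,r)$ to a probability distribution $\kappa_r(\cdot\mid y_r)$ on the completions of $y_r$. At the MCAR points,

$$\sum_{r\neq 1_d}\rho_r\,p(y_r)\,\kappa_r(y_{\bar r}\mid y_r)=\sum_{r\ne1_d}\rho_r\,p(y).$$

This holds for an open set of $(\rho_r)_{r\ne 1_d}$, so $\kappa_r(y_{\bar r}\mid y_r)=p(y_{\bar r}\mid y_r)$. $\square$

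**Proof of Theorem 1.**

*(a) implies (d).* In $\mathcal F_0(L)$, each $g_z$ satisfies (1) with $p=\theta$. By linearity so does $\bar g=\int g_z\,dz$, which is the law of $(Y_R,R)$. Project the empirical estimate of $\bar g$ onto the compact convex set $\{g\in\mathcal G:g\ge L^{-2}\}$ and apply $p_{\rm mar}$, which is Lipschitz there. This proves (d), and (d) clearly implies (c).

*(c) implies (b).* Suppose $g_0,g_1\in\Gamma_p$ but $\bar g=(1-t)g_0+tg_1\notin\Gamma_p$. Divide $[0,1]^D$ into $N$ equal cells. Independently in each cell, set $g_z=g_1$ with probability $t$ and $g_z=g_0$ otherwise. All these laws have target $p$, whereas the law $g_z\equiv\bar g$ has a different target. They all lie in one class $\mathcal F_0(L)$.

Given that no two observations share a cell, the sample has the same distribution under the mixture as under $\bar g$. The total variation distance is therefore at most $n^2/N$. Since $N$ is arbitrary, (c) fails.

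*(b) implies (a).* We proceed in four steps.

*Step 1: every $u\in U_p$ occurs in $\Gamma_p$.* By (5), the continuous map $m\mapsto p_A(p-m,u)-(p-m)$ sends the simplex $\{m\ge0:|m|=|u|\}$ to itself. A Brouwer fixed point satisfies $p_A(p-m,u)=p$.

*Step 2: for a dense set of $p$, this $m$ is unique for some $u_0\in U_p$.* Take a closed ball $B\subset\mathcal P$ and a point $u_0\in\bigcap_{p\in B}U_p$. For $p\in B$, let

$$\Sigma(p)=\{c:p_A(c,u_0)=p\}.$$

These sets are nonempty, convex and pairwise disjoint. By (5), their elements satisfy $c(y)\ge p(y)-|u_0|$, which is bounded away from zero. Hence $\Sigma$ has a compact graph.

Suppose no $\Sigma(p)$ is a single point. Then each meets a hyperplane $\{c(y)=t\}$ with $t$ rational. The set of $p$ for which $\Sigma(p)$ meets a given hyperplane is closed. By Baire's theorem, one hyperplane $H$ meets $\Sigma(p)$ for every $p$ in a smaller closed ball $B'$.

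Put $q=|\mathcal Y|-1$. The boundary of $B'$ is a sphere $S^{q-1}$, and $H\cap\{|c|=1-|u_0|\}$ is a copy of $\mathbb R^{q-1}$. The set-valued map $p\mapsto\Sigma(p)\cap H$ between them is upper semicontinuous with nonempty compact convex values. For every $\epsilon>0$, such a map admits a continuous function whose graph lies within $\epsilon$ of its own (the approximate selection theorem; Aubin and Cellina, 1984, Chapter 1).

By the Borsuk–Ulam theorem, that function takes equal values at two antipodal points. Letting $\epsilon\to0$ along a subsequence gives antipodal points $p\ne p'$ with $\Sigma(p)\cap\Sigma(p')\ne\emptyset$, a contradiction.

*Step 3: agreement with MAR when little is missing.* Fix $p$ and $u_0$ as in Step 2. Suppose $\Gamma_p$ had two points over some $u_1\in U_p$. Since $U_p$ is open, $u_0$ is a proper convex combination of $u_1$ and some $u_2\in U_p$. Step 1 and convexity would then give two points over $u_0$.

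Thus $m$ is a function of $u$ on $U_p$. Its graph is convex, so it is affine, and Lemma 1 identifies it as $M_p$. By density and continuity,

$$p_A(p-M_pu,u)=p\qquad\text{for all }p\in\mathcal P,\ u\in U_p.\tag{6}$$

*Step 4: agreement everywhere.* Take any $g\in\Gamma_p$. Let $g'_t\in\Gamma_p$ be an MCAR point with incomplete mass $t$. Then $g_t=tg+(1-t)g_t'=(c_t,u_t)$ lies in $\Gamma_p$ and tends to $(p,0)$ as $t\to0$.

Let $p'=p_{\rm mar}(g_t)$. Since $p'\ge c_t$, we have $u_t\in U_{p'}$ for small $t>0$. Then (6) gives $p'=p_A(g_t)=p$. So both $g_t$ and $g'_t$ satisfy (1) at $p$, and by linearity so does $g$. $\square$

**Lemma 2.** *Under the conditions of Theorem 2, some level set contains a smooth curve $g_\tau$ with $\nabla p_A(g_0)\,\ddot g_0\ne0$.*

**Proof.** Suppose not. By Sard's theorem, the regular values of $p_A$ are dense in $\mathcal P$. For such a value $p$, the set $\Gamma_p$ is a relatively closed submanifold of $\mathcal G$ whose dimension is the number of entries of $u$.

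Every curve in $\Gamma_p$ has tangential acceleration, so the second fundamental form vanishes. Each connected component is therefore open in an affine subspace $W$. It is also closed in the connected set $W\cap\mathcal G$, so it equals $W\cap\mathcal G$. Choose the component containing the MCAR points, which form a convex set.

Suppose $W$ contains a line along which $u$ is constant. It then contains a parallel line through an MCAR point with $u\in U_p$. Along this line $|m|=|u|$, so $m$ eventually leaves the nonnegative orthant. At the exit point, $m(y)\le|u|<\min p$ for every $y$. Points just beyond it thus remain in $W\cap\mathcal G\subseteq\Gamma_p$, contradicting (5).

By dimension, $W$ is the graph of an affine map $m=Mu$. It passes through the origin, which is a limit of MCAR points. Lemma 1 gives $M=M_p$.

Hence $p_A(p-M_pu,u)=p$ whenever the argument lies in $\mathcal G$. This holds for regular $p$, and by continuity for all $p$. Every $g\in\mathcal G$ has this form with $p=p_{\rm mar}(g)$. So $p_A=p_{\rm mar}$, a contradiction. $\square$

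### B.2 The minimax rate

We need a rapidly varying random field whose distribution at each point is exactly the same. Let $1/h$ be a large even integer and $N=h^{-D}$. Let $B$ be a smooth function supported in $(-1,2)^D$ and equal to one on $[0,1]^D$. Let $U_j$, $j\in\mathbb Z^D$, be uniform on $[0,2\pi]$, periodic with period $1/(2h)$ in the last index, and otherwise independent. Define

$$\xi(z)=\sqrt2\cos\Big\{2\pi z_D+\sum_jU_jB(z/h-j)\Big\}.\tag{7}$$

At each $z$, some $U_j$ has coefficient exactly one, so the phase is uniform modulo $2\pi$. Thus the law of $\xi(z)$ is free of $z$, with mean zero and variance one. Shifting $z_D$ by $1/2$ changes the sign of $\xi$, so $\int_0^1\xi\,dz_D=0$. Derivatives of order $i$ are $O(h^{-i})$, so $\|\epsilon\xi\|_\lambda\lesssim1$ whenever $\epsilon\le h^\lambda$.

Finally, the $N$ cubes of side $h$ can be split into a bounded number of groups such that, within each group, the restrictions of $\xi$ to the cubes are independent.

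**Lemma 3.** *Let $g_\tau(o)$ be functions on a finite measure space, uniformly bounded away from zero and uniformly Lipschitz in $\tau$ near zero. Suppose $g^\xi(z,o)=g_{\epsilon\xi(z)}(o)$ is a probability density for every realization of $\xi$. Then $\bar g=Eg^\xi$ is free of $z$, and*

$$\chi^2\big(E(g^\xi)^{\otimes n},\ \bar g^{\otimes n}\big)\le\exp(Cn^2\epsilon^4/N)-1.$$

**Proof.** The first claim holds because the law of $\xi(z)$ is free of $z$. Let $\xi'$ be an independent copy of $\xi$, and put $S=\int(g^\xi-\bar g)(g^{\xi'}-\bar g)/\bar g\ge-1$. Then $1+\chi^2=E(1+S)^n\le Ee^{nS}$.

Each cube contributes to $S$ a centered term bounded by $C\epsilon^2/N$. Apply Hölder's inequality across the groups and Hoeffding's lemma within them. $\square$

**Proof of Theorem 2.**

*Part 1: lower bound.* The MCAR submodel gives the term $n^{-1/2}$. For the other term, take the curve of Lemma 2 and set $g_z=g_{\epsilon\xi(z)}$, with $\epsilon=h^\alpha$ and $Z$ uniform.

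Given $Z=z$, the law of $Y$ is $p=p_A(g_0)$ for every $z$. The mechanism is a smooth positive function of $\epsilon\xi(z)$. These laws therefore lie in $\mathcal F_0(L)\cap\mathcal F^\alpha(L)$ for large $L$, as does the law $g_z\equiv\bar g$.

Since $\bar g=g_0+\epsilon^2\ddot g_0/2+O(\epsilon^3)$, we have $\|p_A(\bar g)-p\|\gtrsim\epsilon^2$. Choose $h\asymp n^{-2/(4\alpha+D)}$ so that $n^2\epsilon^4/N$ is a small constant. Lemma 3 and Le Cam's method give a risk of order at least $\epsilon^2\asymp n^{-4\alpha/(4\alpha+D)}$.

*Part 2: upper bound.* We use the Taylor expansion method of Birgé and Massart (1995) and Kerkyacharian and Picard (1996). Reducing $\alpha$ if necessary, assume $\gamma=\alpha/D\le1/4$. Put $N=n^{2/(1+4\gamma)}\in[n,n^2]$, so that the desired rate is $N^{-2\gamma}=\sqrt N/n$.

Let $g(z)$ be the vector of observed subdensities. Then $\theta=\int\Psi(g(z))\,dz$, where $\Psi$ is the smooth degree-one homogeneous extension of $p_A$.

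Split the sample into folds $0,1,2,3$. By (W4–5), fold 0 gives an estimate $\hat g$ such that, with probability $1-O(n^{-2})$, the error $\delta=g-\hat g$ satisfies

$$\|\delta\|_\alpha\lesssim1,\qquad\|\delta\|_\infty\lesssim\eta:=(n/\log n)^{-\gamma/(1+2\gamma)}.$$

Condition on such a fold and expand $\Psi$ to third order at $\hat g$. The remainder is $O(\eta^4)=o(N^{-2\gamma})$. It remains to estimate finitely many integrals $\int v\,\delta_1\cdots\delta_q$ with $q\le3$. Here $v$ is known, $\|v\|_\alpha\lesssim1$, and each $\delta_l$ is a coordinate of $\delta$.

Let $P^M$ be the wavelet projection of dimension $\asymp M$, and let $\hat\delta_l^M$ be the unbiased empirical estimate of $P^M\delta_l$ from fold $l$. Then

$$\Big|E\int v\prod_l\hat\delta_l^M-\int v\prod_l\delta_l\Big|\lesssim\eta^{(q-2)_+}M^{-2\gamma}.\tag{8}$$

To see this, expand in $e_l=(I-P^M)\delta_l$, for which $\|e_l\|_\infty\lesssim\min(\eta,M^{-\gamma})$. Terms with two or more factors $e_l$ satisfy the bound directly. A term with one factor equals $-\int e_l\,(I-P^M)(v\prod_{i\ne l}\delta_i)$, to which (W2–3) apply.

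By (W1), the means of the $\hat\delta_l^M$ are bounded, and

$$|\mathrm{Cov}\{\hat\delta_l^M(z),\hat\delta_l^M(z')\}|\lesssim n^{-1}+(M/n)\,I(|z-z'|\le CM^{-1/D}).$$

Multiplying over independent folds and integrating gives, for $M_1\le M_2\le M_3$,

$$\mathrm{Var}\int v\,\hat\delta_1^{M_1}\hat\delta_2^{M_2}\hat\delta_3^{M_3}\lesssim\frac1n+\frac{M_2}{n^2}+\frac{M_1M_2}{n^3}.\tag{9}$$

With one or two factors of dimension $M$, the bound is $1/n+M/n^2$. Thus $M=N$ suffices for $q\le2$.

For $q=3$, put $N_1=N^{2/3}$ and $N_2=\min(N,nN^{1/3})\ge N_1$. Use the estimate

$$\int v\Big\{\prod_l\hat\delta_l^{N_2}-\prod_l\big(\hat\delta_l^{N_2}-\hat\delta_l^{N_1}\big)\Big\}.$$

After expansion, each remaining product has a factor of dimension $N_1$. So (9) gives variance $O(N/n^2)$.

By (8) and (W2), the bias is $O(\eta N_2^{-2\gamma}+N_1^{-3\gamma})$, and $N_1^{-3\gamma}=N^{-2\gamma}$. If $N_2=N$ we are done. Otherwise $\gamma<1/12$ and $N/N_2\le n^{1/3}$, so $\eta(N/N_2)^{2\gamma}\to0$. Projecting the final estimate onto the probability simplex controls the exceptional event. $\square$

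### B.3 Efficient estimation under donor-based restrictions

Over $\mathcal F_A$, the functions $g_s$, $f_s$, $k_s$ and $w_s$ are bounded in $C^{\alpha\wedge\beta}$ and bounded away from zero. The donor sets determine when more is true.

**Lemma 4.** *The following hold uniformly over $\mathcal F_A$.*

*(i) If $s>s^*$, or $s^*$ does not exist, then $\|k_s\|_\beta\lesssim1$.*

*(ii) If $s>b$, or there is no break, then $\|w_s\|_\alpha\lesssim1$.*

*(iii) If $a\le s\le b$, then $w_s=C_s/(w_a^{-1}-B_s)$, where $B_s$ and $C_s$ are functions of $x_{<s}$ bounded in $C^\alpha$.*

**Proof.** In case (i), $k_s$ is the conditional density of $X_s$ both on $\{T<s\}$ and on $\{T\ge s\}$. It therefore equals $p(x_s\mid x_{<s})$.

Let $o_s=\pi_s/\sum_{t<s}\pi_t$, which is bounded in $C^\alpha$. By (2),

$$o_s=\frac{g(x_{\le s},T=s)}{f_sk_s},\qquad f_{s+1}=f_sk_s(1+o_s),\qquad g_sk_s=g(x_{\le s},T\in A_s).$$

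Hence $w_s^{-1}=o_s$ if $A_s=\{s\}$, which includes $s=d$. If $s$ is a link, then

$$w_s^{-1}=I(s\in A_s)\,o_s+(1+o_s)\,w_{s+1}^{-1}.$$

Backward induction from $d$ proves (ii). Solving the recursion forward from $a$ proves (iii), with $C_s=\prod_{a\le u<s}(1+o_u)$ and $B_s=\sum_{a\le u<s}I(u\in A_u)\,o_uC_u$. $\square$

**Proof of Theorem 3(a).** All bounds are uniform over $\mathcal F_A$. We write $\lessapprox$ for inequality up to a constant and a fixed power of $\log n$.

By (W4–5), with probability tending to one, $\hat g_s$ and $\hat w_s$ are bounded in $C^{\alpha\wedge\beta}$ and have uniform error $O(\eta)$, where $\eta=2^{-j_0(\alpha\wedge\beta)}$. Condition on such a first fold. Choose the constant $J$ so that $\eta^J\le n^{-1-\alpha-\beta}$ for large $n$.

Let $\hat\psi$ be (3) with estimated functions. Telescoping gives $\hat m_{T+1}-\phi=\sum_{s>T}(\hat m_s-\hat m_{s+1})$. Taking the expectation over a new observation and using (2), we obtain

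$$\mathrm{Rem}:=E_{\rm new}\hat\psi-\theta=\sum_s\int(\hat w_s-w_s)\,g_s\,(K_s\hat m_{s+1}-\hat m_s).\tag{10}$$

This identity holds for arbitrary $\hat w_s,\hat m_s$ with $\hat m_{d+1}=\phi$, and its right side is of second order. It thus also shows that $\psi-\theta$ is the gradient of $\theta$ in the saturated observed-data model.

*Part 1: variance.* The kernel $S_s$ is $\lessapprox N$, and its row and column $L^1$ norms are $\lessapprox1$. The update has the form

$$F_j=F_{j-1}+S_s\{g_s(K_s\hat m_{s+1}-F_{j-1})\}+\varepsilon_j,$$

where $\varepsilon_j$ is a centered average given the earlier folds. We claim that every iterate $F$ satisfies

$$\sup_xEF(x)^2\lessapprox1,\qquad\sup_x\mathrm{Var}\,F(x)\lessapprox \frac Nn,\qquad\mathrm{Var}\int vF\lessapprox\frac{\|v\|_\infty^2}{n}.\tag{11}$$

The operators $S_s$, $K_s$ and multiplication by $g_s$ preserve these bounds. For the first two bounds this is Minkowski's inequality. For the third, their adjoints have $L^\infty$ norms $\lessapprox1$.

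The first bound for the earlier iterates gives $E\varepsilon_j(x)^2\lessapprox n^{-1}\int S_s(x,x')^2dx'\lessapprox N/n$. It also gives $E(\int v\varepsilon_j)^2\lessapprox\|S_s^*v\|_\infty^2/n$. Induction over the fixed number of updates proves (11). In particular, $\mathrm{Var}(\mathrm{Rem})\lessapprox\eta^2/n$, which is $o(1/n)$.

*Part 2: bias.* Fix $s$, put $q=s-1$, and drop the subscript from $g_s,\hat g_s,w_s,\hat w_s,S_s,\Pi_s$. Let

$$y=K_sE\hat m_{s+1},\qquad r_j=y-EF_j,\qquad e=1-g/\hat g.$$

Then $\|e\|_\infty\lesssim\eta$ and $r_{j+1}=r_j-S(gr_j)$. The contribution of visit $s$ to $E\,\mathrm{Rem}$ is $\mathcal B_s=\int(\hat w-w)\,g\,r_J$. We show that

$$\|r_J\|_\infty\to0,\qquad|\mathcal B_s|\lessapprox N^{-\gamma_A}+n^{-1}.\tag{12}$$

If $q=0$, then $r_J=e^Jy$ and (12) is immediate. Assume $q\ge1$.

*The case $\alpha\le\beta$.* Put $\zeta_j=\Pi\{(1-e)r_j\}$. The recursion gives

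$$\zeta_{j+1}=\Pi(e\zeta_j),\qquad r_{j+1}=(I-\Pi)y+\Pi(er_j).$$

Let $\lambda_s=\beta$ when Lemma 4(i) applies and $\lambda_s=\alpha$ otherwise. This index is nondecreasing in $s$.

Suppose $\|y\|_{\lambda_s}\lesssim1$. The recursions give $\|r_J\|_\infty\lesssim N^{-\lambda_s/q}$ and $\|\zeta_J\|_\infty\lesssim n^{-1}$. Since $E\hat m_s=y-r_J$ lies in the range of $\Pi$, (W4) gives $\|E\hat m_s\|_{\lambda_s}\lesssim1$. The supposition therefore holds at every visit, by backward induction and (W3).

With $v=(\hat w-w)\hat g$, which is bounded in $C^\alpha$,

$$\mathcal B_s=\int\{(I-\Pi)v\}(1-e)r_J+\int v\,\zeta_J=O\big(N^{-(\alpha+\lambda_s)/q}+n^{-1}\big).$$

When Lemma 4(i) does not apply, $q\le D_\pi$. This proves (12).

*The case $\alpha>\beta$.* Put $u_j=gr_j$. Now

$$u_{j+1}=u_j-(1-e)\Pi u_j,\qquad\Pi u_{j+1}=\Pi(e\,\Pi u_j).$$

Thus $\|\Pi u_J\|_\infty\lessapprox n^{-1}$.

Each $Q_iQ'_j$ is bounded on $L^\infty$ and commutes with every $P_l$. By (W2), $\Pi$ has norm $\lessapprox1$ on $C^\beta$. Induction over the updates gives $\|E\hat m_s\|_\beta+\|u_J\|_\beta\lessapprox1$.

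The range of $\Pi$ contains a space $V_l$ with $2^{lq}\asymp N$. Hence $\|u_J\|_\infty\lessapprox N^{-\beta/q}+n^{-1}$, and also $\Pi\hat w=\hat w$. It remains to bound

$$\mathcal B'_s=\int\{(I-\Pi)w\}\,(I-\Pi)u_J.$$

If $q\le D_p$, then $|\mathcal B_s'|\lessapprox N^{-2\beta/q}$. If Lemma 4(ii) applies, then $|\mathcal B'_s|\lessapprox N^{-(\alpha+\beta)/q}$. The latter bound also holds when $a=1$, by Lemma 4(iii), because $w_1$ is a constant. Each of these bounds is at most $N^{-\gamma_A}$.

The remaining case is $2\le a<s\le b$, where $\Pi$ is given by (4). The denominator in Lemma 4(iii) stays in a compact subset of $(0,\infty)$. On that set, $1/t=\int\chi(\omega)e^{\mathrm i\omega t}d\omega$ for a Schwartz function $\chi$. Therefore

$$w=\int\chi(\omega)\,v_\omega\,v'_\omega\,d\omega,\qquad v_\omega=e^{\mathrm i\omega/w_a},\qquad v'_\omega=C_se^{-\mathrm i\omega B_s}.$$

The norms $\|v_\omega\|_\beta$ and $\|v'_\omega\|_\alpha$ grow at most polynomially in $\omega$.

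The factor $v_\omega$ depends only on the first $D_p$ coordinates, so $Q'_j(v_\omega v'_\omega)=v_\omega Q'_jv'_\omega$. Moreover,

$$\|(I-P_l)Q'_jv'_\omega\|_\infty\lesssim2^{-\alpha(l\vee j)}\|v'_\omega\|_\alpha\qquad(l\ge-1).$$

By (W2–3), it follows that $\|Q'_jw\|_\beta\lesssim2^{-j(\alpha-\beta)}$.

Since $Q_iQ_j'$ annihilates $V_{(i\vee j)-1}$, we have $\|Q_iQ'_jv\|_\infty\lesssim2^{-\beta(i\vee j)}\|v\|_\beta$ for any $v$. Applying this to $Q_j'w$ and to $u_J$ gives

$$\Big|\int(Q_iQ'_jw)(Q_iQ'_ju_J)\Big|\lessapprox2^{-2\beta(i-j)_+-(\alpha+\beta)j}\le2^{-\gamma_A\{iD_p+j(q-D_p)\}}.$$

The last step uses $2\beta\ge\gamma_AD_p$ and $\alpha+\beta\ge\gamma_Aq$. Summing over the pairs omitted from (4) gives $|\mathcal B'_s|\lessapprox N^{-\gamma_A}$, which proves (12).

*Part 3: conclusion.* Since $\gamma_A>1/2$, Parts 1 and 2 give $\mathrm{Rem}=o_P(n^{-1/2})$.

Next, $E\hat m_s-m_s=K_s(E\hat m_{s+1}-m_{s+1})-r_J$ tends to zero uniformly, by backward induction. Together with (11), this gives $E(\hat\psi-\psi)^2\to0$. By Chebyshev's inequality and (10), the average of $\hat\psi-\psi$ over the evaluation fold is $o_P(n^{-1/2})$. Averaging over the rotations proves the expansion and the consistency of $\hat\sigma^2$.

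Finally, $\psi$ is uniformly bounded. Let $x_s$ be the last coordinate on which $\phi$ depends. On $\{T=d\}$, $\psi$ equals $\{1+I(d\in A_s)w_s\}\phi$ plus a function of $X_{<s}$. Its variance is therefore bounded away from zero, and the Berry–Esseen theorem gives uniform normality. $\square$

### B.4 Lower bounds under donor-based restrictions

**Proof of Theorem 3(b).** Let $\ell(x)=\sqrt3(2x-1)$, so that $\int\ell=\int\ell^3=0$ and $\int\ell^2=1$. We may take $\theta=E\ell(X_d)$. Put $\rho=1/(d-t_0+1)$.

Let $(\nu,D)$ be one of the pairs $(2\alpha,D_\pi)$, $(2\beta,D_p)$ and $(\alpha+\beta,d-1)$, with $D\ge1$.

*Claim.* Let $1/h$ be an even integer, $N=h^{-D}\ge n$, and $0<\Delta\le\min(h^\nu,\sqrt N/n)$. For large $n$ there are two priors on $\mathcal F_A$ with the following properties. Their sample distributions are within $Cn\Delta/\sqrt N$ in total variation. With probability $1-o(1)$, their targets lie on opposite sides of a nonrandom threshold, at distance at least $c\Delta$ from it.

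The claim implies the theorem. Choose the pair with $\nu/D=\gamma_A$. If $\gamma_A<1/2$, take $N\asymp n^{2/(1+2\gamma_A)}$ and let $\Delta$ be a small multiple of $N^{-\gamma_A}$. Le Cam's method gives the risk bound.

If $\gamma_A\le1/2$, take $N\sim Mn$ and $\Delta=1/(2\sqrt{Mn})$ for a large constant $M$. The total variation distance is then $O(1/M)$. Comparing a uniformly normal estimator with the threshold would force its lower limit to be at least $2\Phi\{c/(2\sqrt M\sup_F\sigma_F)\}-1$. This is of order $M^{-1/2}$, a contradiction for large $M$.

We now prove the claim for each pair. Write $z=x_{\le D}$. When bounding total variation we reveal $Z$ for every subject, which can only increase the distance.

Two of the constructions use the following vector. Put $\tilde v_D=1$, $\tilde v_t=0$ for $t>D$, and $\tilde v_t=I(D\in A_D)/|A_D|$ for $t_0\le t<D$. Let $v$ be $\tilde v$ minus its average. Then

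$$\sum_tv_t=0,\qquad v_t=v_d<0\ \ (t>D),\qquad\sum_{t\le D}(v_t-v_d)\ge1.$$

If $\int\tau(z)\,dz_D=0$, the density

$$f(z,t)=\rho\{1+\tau(z)v_t\}\tag{13}$$

makes $Z$ uniform and satisfies (2) for $s\le D$. Indeed, for $s<D$ all the conditional densities are uniform. For $s=D$, each $v_t$ with $t<D$ is the average of $v$ over $A_D$.

*Part 1: a rough mechanism, $(\nu,D)=(2\alpha,D_\pi)$.* Let $s=s^*=D+1<d$, and let $H=\{s,\dots,d\}\setminus A_s$, which is nonempty. Use (13) with $\tau=\epsilon\xi$, where $\epsilon^2=\Delta$ and $\xi$ is the field (7).

Given $(z,t)$, let $X_s$ have density $1+\tau\ell$ if $t\notin H$, and density

$$1-\tau\ell\,\frac{P(T\notin H\mid z)}{P(T\in H\mid z)}$$

if $t\in H$. Let $X_{s+1},\dots,X_{d-1}$ be independent uniform variables. Given everything else, let $X_d$ have density $1+\ell(x_s)\ell(x_d)/4$.

Then (2) holds, and $p=1+\ell(x_s)\ell(x_d)/4$ for every $\xi$. In particular $\theta=0$. The mechanism is bounded in $C^\alpha$ because $\epsilon\le h^\alpha$.

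The second prior is the point mass at $A(\bar g)$, the completion by (2) of the averaged observed-data law. Its density is free of $z$, uniformly smooth and bounded below, so it lies in $\mathcal F_A$. Lemma 3 gives the total variation bound.

In the averaged full-data density $Ef$, the mean of $\ell(X_s)$ is $v_t\epsilon^2$ in pattern $t<s$, and $v_d\epsilon^2$ among the donors. Completion replaces the former by the latter. Under $A(\bar g)$, therefore,

$$\theta=\tfrac14E\ell(X_s)=\tfrac14\rho\,\epsilon^2\sum_{t<s}(v_d-v_t)\le-\rho\Delta/4.$$

*Part 2: a rough data density, $(\nu,D)=(2\beta,D_p)$.* Since $A_d=\{d\}$, visit $d-1$ is never a break, so $b+1<d$. For a vector $u$, write $u(A)=\sum_{t\in A}u_t$. Indicators of two distinct nonempty sets are linearly independent. Because $b$ is a break, there is a vector $u$ supported on $\{b+1,\dots,d\}$ with

$$u(A_{b+1})=0,\qquad u(A_b)\ne0.$$

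The links from $a$ to $b$ give $u(A_a)=u(A_b)$.

If $a=t_0+1$ or $A_{a-1}=\{a-1\}$, put $u'=0$. Otherwise $a-1$ is a break, by the minimality of $a$. We can then choose $u'$ supported on $\{a,\dots,d\}$ with

$$u'(A_a)=0,\qquad(u+u')(A_{a-1})=0.$$

Scale $u$ and $u'$ by a common factor so that their entries are at most $1/8$ in absolute value. With $\tau=\epsilon\xi(z)$ and $\epsilon^2=\Delta$, define

$$f(x,t)=\rho\,\Lambda_t\,\{1+\tau\ell(x_a)\}\{1+\tau\ell(x_{b+1})\}\{1+\ell(x_a)\ell(x_d)/4\},$$

where $\Lambda_t=1+u_t\ell(x_{b+1})+u'_t\ell(x_a)$. Its marginals are

$$f(x_{\le a},t)=\rho\{1+\tau u_t+u'_t\ell(x_a)\}\{1+\tau\ell(x_a)\},\qquad f(z,t)=\rho\{1+\tau(u_t+u'_t)\}.$$

Thus $f$ integrates to one.

Condition (2) holds at $b+1$ because $u(A_{b+1})=0$, and at $a$ because $u'(A_a)=0$. If $a-1>t_0$, it holds at $a-1$ because $(u+u')(A_{a-1})=0$. At every other visit the conditional density is free of $t$. The mechanism $\Lambda_t/\sum_{t'}\Lambda_{t'}$ is a fixed smooth function, and $\|p\|_\beta\lesssim1$ because $\epsilon\le h^\beta$.

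Again we compare with $A(\bar g)\in\mathcal F_A$ and apply Lemma 3. Under $f$,

$$4\theta=E\ell(X_a)=\rho\sum_t\Big(u'_t+u_t\epsilon^2\int\xi^2\Big).$$

Since $\int\xi^2=1+O_P(N^{-1/2})$, the target is within $o_P(\Delta)$ of its value under $Ef$.

Under $Ef$, the mean of $\ell(X_a)$ is zero in each pattern $t<a$, and $\epsilon^2u(A_a)/|A_a|$ among the donors. Completion therefore moves $\theta$ by $\rho(a-t_0)\,u(A_a)\,\Delta/(4|A_a|)$, a nonzero multiple of $\Delta$.

*Part 3: both rough, $(\nu,D)=(\alpha+\beta,d-1)$.* This adapts the construction of Robins et al. (2009) so that the earlier restrictions hold. Take a smooth function $B_0$ supported in $(0,1)^D$ with $\int B_0^2=1$ and $\int B_0\,dz_D=0$. Now let $\xi=\sum_j\omega_jB_0(z/h-j)$, with independent random signs $\omega_j$ on the $N$ cubes.

Choose $\epsilon_1\le h^\alpha$ and $\epsilon_2\le h^\beta$ with $\epsilon_1\epsilon_2=\Delta$, and set

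$$f_\pm(x,t)=\rho(1+\epsilon_1v_t\xi)\Big\{1\pm\frac{\epsilon_2\,\xi\,\ell(x_d)}{1+\epsilon_1v_d\xi}\Big\}.$$

By (13) and the conditional independence of $X_d$ and $T$ given $Z$, these laws satisfy (2). They lie in $\mathcal F_A$, and their targets are $\theta=\mp v_d\Delta\{1+o(1)\}$.

The cube labels of the observations are uniform under both priors, and given the labels, different cubes are independent. In cube $j$, one observation has likelihood ratio

$$1+\omega_jB_0(z/h-j)\{\epsilon_1v_T\pm\epsilon_2I(T=d)\ell(x_d)\}$$

relative to the unperturbed law.

Consider a cube with $i$ observations. Averaging over $\omega_j$ retains the terms of even total degree in $(\epsilon_1,\epsilon_2)$. The two mixtures differ only in terms odd in $\epsilon_2$, which are then also odd in $\epsilon_1$. Their difference is thus at most $C^i\Delta\,I(i\ge2)$, and both are at least $2^{-i}$.

Squared Hellinger distance is subadditive over the cubes. It is therefore at most

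$$N\Delta^2\sum_{i\ge2}\frac{(C'n/N)^i}{i!}\lesssim\frac{n^2\Delta^2}N.$$

This proves the claim for the third pair and completes the proof. $\square$
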